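\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bd}{\mathsf d}
\newcommand{\fb}{\mathfrak b}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Bellman Hessians with Arbitrarily Low Fractional Regularity\\
and Slow Convergence of Stochastic Residual Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

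\begin{document}
\maketitle

\begin{abstract}
Error bounds for stochastic residual methods require square-integrable
third derivatives of the solution. Such derivatives are available for
small Hessian perturbations of a linear equation. We show that for
uniformly elliptic Bellman equations no fixed fraction of this
derivative survives. For every $\gamma>0$ and $p>0$ we construct a
constant-coefficient Bellman equation, in dimension $O(\gamma^{-2})$,
with a classical solution whose Hessian is not in $W^{\gamma,p}$.
The Hessian has H\"older exponent of order $d^{-1/2}$, and no better,
along a set of arbitrarily small codimension. As a consequence, for
every $\beta>0$ there is a uniformly parabolic Bellman problem with
zero terminal value and Lipschitz source for which the quadratic
stochastic loss and the squared Hessian error cannot both be
$O(h^\beta)$, where $h$ is the time step. The same barrier holds for
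every adapted piecewise constant approximation of the Hessian process.
Both lower bounds hold for all nondegenerate Lipschitz sampling
diffusions. Along an optimal diffusion, in contrast, the Hessian of any
classical solution of the elliptic equation has squared time modulus $O(h)$.
\end{abstract}

\noindent\textbf{Key words.} Bellman equations, Evans--Krylov theorem,
fractional Sobolev regularity, stochastic residual methods,
second-order BSDEs, lower bounds

\smallskip
\noindent\textbf{MSC codes.} 35J60, 35B65, 35K55, 65M75, 65M15

\section{Introduction}
When a controller can act on the volatility, the optimal feedback is a
function of the Hessian of the value function. Probabilistic methods
approximate this Hessian along simulated paths and freeze it over each
time step \cite{CSTV,FTW,BEJ,PWG}. Their accuracy is thus limited by the
mean-square oscillation of the Hessian at the spatial scale $h^{1/2}$.
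For semilinear equations the corresponding question concerns the
gradient. It was settled by the $L^2$-regularity theorem of Zhang
\cite{Zhang}, which gives the rate $h^{1/2}$ for Lipschitz data.

Zhao and Long \cite{ZL} obtain the rate $h^{1/2}$ for fully nonlinear
equations by means of a quadratic stochastic residual. Their
approximation theorem assumes that the solution has finite energy,
which includes $D^3u^\star\in L^2$ under the sampling law. They verify
this assumption when the nonlinearity is a small perturbation, in the
Frobenius norm, of a linear operator, using the Hessian estimates of
\cite{LZ}. Bellman equations are usually outside this regime. They do
have $C^{2,\alpha}$ solutions, by the theorem of Evans \cite{Evans} and
Krylov \cite{Krylov82}. One may therefore hope that the Hessian has one
derivative in the mean, or at least a fixed fraction of one, even when
$\alpha$ is small.

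Several results are consistent with this hope. Brezis and Evans
\cite{BE} proved $W^{3,2}$ regularity for two operators, with no
smallness condition. Lin's estimate \cite{Lin} gives a $W^{3,\epsilon}$
bound for all uniformly elliptic equations $F(D^2u)=0$
\cite{CS,ASS}. In the opposite direction, Caffarelli and Stefanelli
\cite{CSt} disproved parabolic $C^{2,1}$ regularity, and
Fern\'andez-Real \cite{FR} recently found solutions of elliptic Bellman
equations that are not $C^{2,1-\epsilon}$. These solutions are
self-similar about a point, and a point singularity of order
$|x|^{2+\alpha}$ is compatible with $W^{3,d}$ regularity. Le, Sun and
Tran \cite{LST} disproved $W^{1,1}$ estimates for linear nondivergence
equations, where the coefficients can be chosen freely as functions of $x$.

We show that Bellman Hessians have no universal order of
differentiability in any $L^p$. The results are stated in
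Section~\ref{sec:main} and consist of three parts.

\emph{(i) Rough Hessians.}
We construct a solution of a constant-coefficient Bellman equation
whose Hessian oscillates by $\ell^\alpha$ at every small scale $\ell$,
on a set of measure at least a multiple of $\ell^\delta$. Here
$\alpha=O(d^{-1/2})$, and $\delta>0$ is as small as we please.
Section~\ref{sec:blocks} provides explicit building blocks and
Section~\ref{sec:construction} assembles them.

\emph{(ii) Lower bounds for Hessian approximation.}
Section~\ref{sec:rates} turns this solution into a parabolic problem
that satisfies the standing assumptions of \cite{ZL} and has infinite
energy. The rate $h^{1/2}$ cannot be replaced by any positive power of
$h$ valid for all uniformly parabolic Bellman problems.

\emph{(iii) The role of the sampling law.}
Along an optimal diffusion the Hessian process does have modulus
$h^{1/2}$. The obstruction is thus tied to sampling independently of
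the control.

We choose the function first and read off the operator from its
Hessians, as Nadirashvili and Vl\u adu\c t \cite{NV} did for nonconvex
equations. For a Bellman equation all the Hessians must lie on the
boundary of a single convex set, and the construction is designed
around this constraint. We also use the radial barrier familiar from
the example in \cite{ASS}, and we label the cells of the construction
as in Smale's solenoid \cite{Smale}.

\section{Problem setting and main results}\label{sec:main}
Let $\mathbb S^d$ be the space of symmetric matrices, with the Frobenius
norm and product $A:M$. Write $A[v]=v^\top Av$, and let $B_R$ be the
open ball of radius $R$ about the origin. A \emph{Bellman operator} is
\begin{equation*}
 F(M)=\min_{A\in\mathbb A}A:M,
\end{equation*}
where $\mathbb A\subset\mathbb S^d$ is a compact set of positive
definite matrices. It is concave, positively homogeneous and uniformly
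elliptic. Changing the sign of the unknown gives the convex version of
each statement below.

\subsection{Regularity of the Hessian}
\begin{theorem}[Rough Hessians]\label{thm:main}
Let $k\ge4$ be an integer, $d=6000k^2$ and $\epsilon>0$. There are a
Bellman operator $F$ on $\mathbb S^d$, numbers $\alpha\in(0,1)$ and
$\delta\in(0,\epsilon)$ with
\begin{equation*}
 \Bigl|\alpha-\frac2{k-1}\Bigr|<\epsilon,
\end{equation*}
and a solution $u\in C^{2,\alpha}(\overline B_4)$ of $F(D^2u)=0$ with
the following properties.
\begin{enumerate}
\item[\rm(a)] For every $p>0$ there is $c_p>0$ such that, for all small $v\in\R^d$,
\begin{equation}\label{eq:modulus}
 \int_{B_2}|D^2u(x+v)-D^2u(x)|^p\,dx\ge c_p|v|^{\alpha p+\delta}.
\end{equation}
\item[\rm(b)] $D^2u$ is locally Lipschitz outside a compact set
$\cS\subset B_2$ of Hausdorff dimension $d-\delta$. If
$\alpha'>\alpha$, then $u$ is not $C^{2,\alpha'}$ in any neighborhood
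of any point of $\cS$.
\item[\rm(c)] $\int_{B_2\setminus\cS}|D^3u|^p\,dx=\infty$ whenever
$p>\delta/(1-\alpha)$.
\end{enumerate}
\end{theorem}

Multiplying \eqref{eq:modulus} by $|v|^{-d-\gamma p}$ and integrating
in $v$ gives the following statement. Note that
$2/(k-1)<210/\sqrt d$.

\begin{corollary}\label{cor:sobolev}
Let $d=6000k^2$, $2/(k-1)<\gamma<1$ and $p>0$. Some Bellman equation in
dimension $d$ has a classical solution on $B_4$ whose Hessian has
infinite $W^{\gamma,p}(B_3)$ seminorm.
\end{corollary}

\subsection{Sampling and stochastic losses}
We use the setting of \cite{ZL}. Fix $T>0$ and let
\begin{equation}\label{eq:sde}
 dX_t=b(t,X_t)\,dt+a(t,X_t)^{1/2}\,dW_t,
\end{equation}
with any initial law and with filtration $(\mathcal F_t)$. We call $X$ a
\emph{regular sampling diffusion} if $a$ is uniformly positive definite
and $a,b$ are bounded, Lipschitz in $x$ and $\frac12$-H\"older in $t$.
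Consider
\begin{equation}\label{eq:parabolic}
 \partial_tu^\star+\mathscr H(t,x,D^2u^\star)=0,\qquad u^\star(T,\cdot)=0,
 \qquad \mathscr H(t,x,\Gamma)=F(\Gamma)+f(t,x).
\end{equation}
The energy $E(v)$ of \cite{ZL} dominates
$(\int_0^T\E|D^3v(t,X_t)|^2dt)^{1/2}$; this is all we need about it.

Let $t_i=ih$ with $Nh=T$, and put $X_i=X_{t_i}$ and
$\Delta X_i=X_{i+1}-X_i$. For layers $V_0,\dots,V_N\in C^2(\R^d)$ set
$\mathscr H_i=\mathscr H(t_i,X_i,D^2V_i(X_i))$. Given $\varpi\in[0,1]$,
the quadratic residual and the interior loss are
\begin{gather*}
\begin{aligned}
 Z_i={}&V_{i+1}(X_{i+1})-V_i(X_i)-DV_i(X_i)\cdot\Delta X_i
 -\tfrac12D^2V_i(X_i)[\Delta X_i]\\
 &+h\bigl[(1-\varpi)\mathscr H_i+\varpi\mathscr H_{i+1}\bigr],
\end{aligned}\\
 \mathcal L_h(V)=\frac1{Th}\sum_{i<N}\E|Z_i|^2.
\end{gather*}

\begin{theorem}[No universal rate]\label{thm:rates}
Let $k\ge4$, $d=6000k^2$ and $\beta>2/(k-1)$. There are a Bellman
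operator $F$ and a compactly supported Lipschitz function $f$ such that
\eqref{eq:parabolic} has a bounded classical solution $u^\star$ with
the following properties. For every regular sampling diffusion there is
$c>0$ such that, for all small $h$:
\begin{enumerate}
\item[\rm(a)] $E(u^\star)=\infty$.
\item[\rm(b)] For all $\mathcal F_{t_i}$-measurable random matrices $\Gamma_i$,
\begin{equation*}
 \sum_{i<N}\int_{t_i}^{t_{i+1}}\E|D^2u^\star(t,X_t)-\Gamma_i|^2dt\ge ch^\beta.
\end{equation*}
\item[\rm(c)] For all layers $V_i\in C^2(\R^d)$ and all $\varpi\in[0,1]$,
\begin{equation*}
 \mathcal L_h(V)+h\sum_{i\le N}\E|D^2V_i(X_i)-D^2u^\star(t_i,X_i)|^2\ge ch^\beta.
\end{equation*}
\end{enumerate}
\end{theorem}

This problem satisfies \cite[Assumption~2.1]{ZL}. By (a) and weak lower
semicontinuity, outputs obeying the uniform regularity budget
\cite[Assumption~4.1]{ZL} cannot converge to $u^\star$. Part (c)
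involves neither a budget nor a network class.

The last statement is a short consequence of the classical fact that
second differences of a solution are subsolutions; see, for instance,
\cite{CC}. Given a solution $u$, choose a Borel map $A^*$ into
$\mathbb A$ with $A^*(x):D^2u(x)=0$. An \emph{optimal diffusion} is a
weak solution of $dX_t=(2A^*(X_t))^{1/2}dW_t$, started in $B_3$ and
stopped on leaving $B_3$. One exists by \cite[Section~2.6]{KrylovBook}.

\begin{proposition}[Optimal sampling]\label{prop:optimal}
Let $F$ be any Bellman operator and let $u\in C^2(\overline B_4)$ solve
$F(D^2u)=0$. Along an optimal diffusion,
\begin{equation*}
 \sum_{i<N}\int_{t_i}^{t_{i+1}}\E|D^2u(X_t)-D^2u(X_{t_i})|^2dt
 \le2d(d+2)\,h\sup|D^2u|^2.
\end{equation*}
\end{proposition}

\section{Building blocks}\label{sec:blocks}
Set $s=2000k$ and $q=3s$, so that $d=kq$. Split $x=(x_1,\dots,x_k)$ into
blocks in $\R^q$. We call $z=x_1$ the active block and
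$y=(x_2,\dots,x_k)$ the passive blocks.

The mechanism is as follows. An operator that acts almost only on $z$
hardly smooths in $y$. It tolerates a pattern of wavelength $1/n$ and
height of order $n^{-2}$ in $y$. Inside each cell of this pattern the
next block becomes active. After $k$ such steps every block has been
refined $k-1$ times. The height is then of order $n^{-2k}$, the
wavelength is of order $n^{1-k}$, and the Hessian oscillates by about
$n^{-2}$. This explains the exponent $2/(k-1)$.

Each step uses two explicit functions. A decaying potential $\Phi$ has
enough strict convexity to absorb the pattern at $|z|\approx1$, and it
vanishes to high order at $z=0$, where the new cells lie. A confining
potential $S$ surrounds each new cell and is affine in $y$ inside it.
In both, certain entries of the $z$-Hessian record the position. This
lets us assign different coefficients to different points. They also
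record a parameter $w\in\R^{d-q}$, the \emph{label} of the cell. We
write $\xi=(x,w)=(z,y,w)$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to
$0$ on $[2,\infty)$. In any dimension put $\jb y=\sqrt{1+|y|^2}-1$.
A family of functions \emph{realizes all jets} at a point if every
value and gradient there is attained by some member.

\subsection{Carriers}
Write $\R^q=\cZ_1\oplus\cZ_2\oplus\cZ_3$, with $s$ coordinates in each
group, and put
\begin{equation*}
 A_\theta=\operatorname{diag}(I_s,I_s,\theta I_s),\qquad
 \theta_0=1/(100s)\le\theta\le1.
\end{equation*}
Let $v_1,\dots,v_{2q}$ be the vectors $\pm e_l$ for $l\le2s$ and
$\pm(e_1+e_l)/\sqrt2$ for $l>2s$. They span $\R^q$, and
$\frac12\le A_\theta[v_i]\le1$.

For each of the six orderings $(g,g',g'')$ of $\{1,2,3\}$ choose $4d$
pairs $(\zeta_\nu,\ell_\nu)$ as follows. Let
$\zeta_\nu=(a_\nu+\mathrm ia'_\nu)\cdot z$ with $a_\nu,a'_\nu$
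orthonormal in $\cZ_g$. Let $\ell_\nu$ be a real linear form in the
$\cZ_{g'}$-component of $z$ and in $(y,w)$. We take them in general
position: any $2d$ of the $a_\nu$ span $\cZ_g$, and any $2d$ of the
$\ell_\nu$ span all such forms. If the $\cZ_g$-component of $z$ is not
zero, then at least $2d$ of the $\zeta_\nu(z)$ are nonzero for each of
the two orderings that start with $g$. Hence
\begin{equation}\label{eq:span}
 \text{for $z\ne0$, the forms $\operatorname{Re}\zeta_\nu$, $\ell_\nu$ with
 $\zeta_\nu(z)\ne0$ span all linear forms in $\xi$.}
\end{equation}

Consider the matrices $Q\in\mathbb S^q$ supported on a given group such
that $\tr Q=0$, $Q[v_i]=0$ for all $i$, and $Q$ vanishes as a bilinear
form on $\operatorname{span}(a_\nu,a'_\nu,D_z\ell_\nu)$ for each of the
$24d$ indices $\nu$. These are at most $1+q+144d\le146d$ linear
conditions on a space of dimension greater than $s^2/2>333d$. We fix
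$148d$ orthonormal such matrices for each group and call them
\emph{carriers}.

Let $Q$ be a carrier supported on $\cZ_g$. Let $\phi$ be independent of
the $\cZ_g$-component of $z$, and either affine in $z$ or a function of
a single pair $(\zeta_\nu,\ell_\nu)$. For every carrier $Q'$,
\begin{equation}\label{eq:carrier}
 A_\theta:D_z^2\bigl(\tfrac12Q[z]\phi\bigr)=\tfrac12Q[z]\,A_\theta:D_z^2\phi,
 \qquad
 Q':D_z^2\bigl(\tfrac12Q[z]\phi\bigr)=(Q':Q)\,\phi.
\end{equation}
Indeed, the cross terms $Qz\otimes D_z\phi$ couple different groups,
whereas $A_\theta$ and $Q'$ do not; also $A_\theta:Q=0$ and
$Q':D_z^2\phi=0$.

Let $\cQ$ be the span of the carriers, and define the admissible matrices by
\begin{equation*}
 \cA=\{A_\theta+R:\ \theta_0\le\theta\le1,\ R\in\cQ,\ |R|\le\theta_0/2\}.
\end{equation*}
Every $A\in\cA$ satisfies $\frac12\theta_0I\preceq A\preceq2I$ and
$\tr A\ge2s$. The two potentials will use disjoint sets of carriers,
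whose spans are denoted by $\cQ_S$ and $\cQ_\Phi$.

\subsection{The confining potential}
This is a function of $\eta=(z,\Theta)\in\R^q\times\R^{4(d-q)+1}$. To
each coordinate $\eta_l$ assign its own carrier $Q_l$. If $\eta_l$ is a
coordinate of $z$, take $Q_l$ supported on a group that does not
contain it. Take one further carrier $Q_0$. This uses at most $4d$
carriers. Put
\begin{gather*}
 H=q^{-1}(I+\tfrac12Q_0)+100\operatorname{diag}(0,0,I_s)\succeq(2q)^{-1}I,\\
 \rho_i(\eta)=v_i\cdot z+\jb\Theta-10,\qquad \rho=\max_i\rho_i,\qquad
 \Sigma=\tfrac16\sum_i(\rho_i)_+^3.
\end{gather*}
The function $\Sigma$ is convex and locally $C^{2,1}$, and
$D_\Theta^2\Sigma$ is positive definite where $\rho>0$. Fix $R_0\ge4$
such that $\rho(\eta)\ge1$ for $|\eta|\ge R_0$. Let
$\varphi''=\jb\cdot$ with $\varphi(0)=\varphi'(0)=0$, set
$\tau=48q/\theta_0$, and define
\begin{equation*}
 S(\eta)=\tfrac12H[z]+\sum_i\varphi(v_i\cdot z)+\Sigma(\eta)
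          +\frac\tau2\sum_{l\ge1}\eta_lQ_l[z].
\end{equation*}
By \eqref{eq:carrier}, $D_z^2S$ is orthogonal to $\cQ_\Phi$, and
\begin{gather}
 Q_0:D_z^2S=(2q)^{-1},\qquad Q_l:D_z^2S=\tau\eta_l,\label{eq:Stags}\\
 A_\theta:D_z^2S=A_\theta:H+\sum_iA_\theta[v_i]
     \bigl(\jb{v_i\cdot z}+(\rho_i)_+\bigr).\label{eq:Strace}
\end{gather}

Let $\bd(\eta,\eta')$ be the value at $\eta'$ of the convex function
$\frac12(\sum_i\jb{v_i\cdot z}+\jb\Theta)$ minus that of its tangent
plane at $\eta$. This function has a positive definite Hessian.
Integrating the Hessian along the segment gives, for some $c_R>0$,
\begin{equation}\label{eq:bregman}
 \bd(\eta,\eta')\ge c_R
 \begin{cases}
 \min\{|\eta'-\eta|^2,|\eta'-\eta|\}&\text{if }|\eta|\le R,\\
 \min\{|\eta'-\eta|^2,1\}&\text{if }|\eta'|\le R.
 \end{cases}
\end{equation}

\begin{lemma}\label{lem:S}
Let $R_1=4R_0+4$. There is $\epsilon_1=\epsilon_1(k)>0$ with the
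following property. Suppose that $G$ is supported in
$\{|\eta|\le R_1\}$, that $\|G\|_{C^4}\le\epsilon_1$, and that
$\rho(\eta)\ge0$. Then there is $\theta\in[\theta_0,1]$ such that, for
every $R\in\cQ_\Phi$ with $|R|\le\theta_0/8$, some $R'\in\cQ_S$ with
$|R'|\le\theta_0/4$ satisfies
\begin{equation*}
 (A_\theta+R+R'):D_z^2(S+G)(\eta')\ge\tfrac12\bd(\eta,\eta')
 \quad\text{for all }\eta',
\end{equation*}
with equality at $\eta'=\eta$. The functions $R'':D_z^2(S+G)$,
$R''\in\cQ_S$, realize all jets at $\eta$.
\end{lemma}

\begin{proof}
Suppose first that $G=0$. The set $\mathcal I=\{i:\rho_i(\eta)\ge0\}$ is
not empty. In \eqref{eq:Strace} replace $(\rho_i)_+$ by $\rho_i$ for
$i\in\mathcal I$ and by $0$ otherwise. This gives a smooth convex
minorant of $A_\theta:D_z^2S$ that agrees with it at $\eta$. The
minorant exceeds its tangent plane at $\eta$ by at least
$\bd(\eta,\cdot)$. The value of this plane at the origin is
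\begin{equation*}
 \frac{2+\theta}3+100s\theta-\sum_iA_\theta[v_i]\,e(v_i\cdot z)
 -\sum_{i\in\mathcal I}A_\theta[v_i]\bigl(10+e(\Theta)\bigr),
\end{equation*}
where $e(y)=1-(1+|y|^2)^{-1/2}\in[0,1)$. The two sums add up to a number
in $[5,72s]$. The value is therefore negative at $\theta_0$ and positive
at $1$, and we choose $\theta$ so that it vanishes. The tangent plane is
then a linear form of norm at most $6q$. By \eqref{eq:Stags} it equals
$-R_0':D_z^2S$ for some $R_0'\in\cQ_S$ with $|R_0'|\le\theta_0/8$.
Thus $A=A_\theta+R+R_0'$ satisfies $A:D_z^2S\ge\bd(\eta,\cdot)$, with
equality at $\eta$.

For general $G$ we choose $R''\in\cQ_S$ such that
\begin{equation}\label{eq:Scorr}
 R'':D_z^2S+(A+R''):D_z^2G
\end{equation}
vanishes to first order at $\eta$. By \eqref{eq:Stags}, the map from
$R''$ to the jet of $R'':D_z^2S$ is invertible, uniformly for
$|\eta|\le R_1$. It remains so with $S+G$ in place of $S$, which proves
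the last assertion. We obtain $|R''|\le C\epsilon_1$, and $R''=0$ if
$|\eta|>R_1$. The first term of \eqref{eq:Scorr} is affine. Hence
\eqref{eq:Scorr} is the difference between $(A+R''):D_z^2G$ and its
tangent plane at $\eta$. If $|\eta|\le R_1$, it is bounded by
$C\epsilon_1\min\{|\eta'-\eta|^2,|\eta'-\eta|\}$. Otherwise it is bounded
by $C\epsilon_1\min\{|\eta'-\eta|^2,1\}$ and vanishes for $|\eta'|>R_1$.
In both cases \eqref{eq:bregman} shows that $R'=R_0'+R''$ works for
small $\epsilon_1$.
\end{proof}

\subsection{The decaying potential}
\begin{lemma}\label{lem:Phi}
For each even $m\ge6$ there are a polynomial $\Phi(\xi)$ and a constant
$c>0$ with the following properties.
\begin{enumerate}
\item[\rm(a)] Every monomial of $\Phi$ has degree at least $m+2$ in $z$
and at most two in $y$. The part quadratic in $y$ is
$\Phi_2(z,y)=\sum_\nu|\zeta_\nu(z)|^{m+2}\ell_\nu(0,y,0)^2$.
\item[\rm(b)] $D_z^2\Phi$ is orthogonal to $\cQ_S$. The functions
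$R:D_z^2\Phi$, $R\in\cQ_\Phi$, realize all jets at every $\xi$ with $z\ne0$.
\item[\rm(c)] For $|\xi|\le3R_0$ and $\theta\in[\theta_0,1]$ there is
$R\in\cQ_\Phi$ with $|R|\le\theta_0/8$ such that
\begin{equation*}
 (A_\theta+R):D_z^2\Phi(\xi')\ge c|z'|^m|\xi'-\xi|^2
 \quad\text{for }|\xi'|\le3R_0,
\end{equation*}
with equality at $\xi'=\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi$ run through the real and imaginary parts of $\zeta_\nu^m$,
$\zeta_\nu^{m+1}$ and $\zeta_\nu^m\ell_\nu$. These $144d$ functions
satisfy $A_\theta:D_z^2\phi=0$ for every $\theta$. Give each of them an
unused carrier $Q_\phi$ supported on the corresponding group
$\cZ_{g''}$. With large constants $K,K'$, set
\begin{equation*}
 \Phi=\sum_\nu|\zeta_\nu|^{m+2}\bigl(K+|\zeta_\nu|^2+\ell_\nu^2\bigr)
      +\frac{K'}2\sum_\phi\phi\,Q_\phi[z].
\end{equation*}
Part (a) is immediate. By \eqref{eq:carrier}, $D_z^2\Phi$ is orthogonal
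to $\cQ_S$ and $Q_\phi:D_z^2\Phi=K'\phi$. Part (b) now follows from
\eqref{eq:span}.

For (c), a direct calculation gives
\begin{equation*}
 A_\theta:D_z^2\Phi=\sum_\nu|\zeta_\nu|^m\Pi_\nu,\qquad
 \Pi_\nu=c_\nu(K+\ell_\nu^2)+c'_\nu|\zeta_\nu|^2.
\end{equation*}
The numbers $c_\nu,c'_\nu$ depend on $\theta$ but lie between positive
constants independent of $\theta$ and $K$. Fix $\nu$ and omit it from
the notation. Let $\zeta,\ell$ and $\zeta',\ell'$ be the values at
$\xi$ and $\xi'$, and define the complex function
\begin{equation*}
 \mathsf L(\xi')=\Pi(\xi)+2c_\nu\ell(\ell'-\ell)+2c'_\nu\bar\zeta(\zeta'-\zeta).
\end{equation*}
We have
$\operatorname{Re}\mathsf L=\Pi(\xi')-c_\nu(\ell'-\ell)^2-c'_\nu|\zeta'-\zeta|^2$
and $|\operatorname{Im}\mathsf L|\le C|\zeta'-\zeta|$. For large $K$,
also $\operatorname{Re}\mathsf L\ge c_\nu K/2$, and so
\begin{equation*}
 |\mathsf L|\le\operatorname{Re}\mathsf L
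   +\frac{(\operatorname{Im}\mathsf L)^2}{2\operatorname{Re}\mathsf L}
 \le\Pi(\xi')-c\bigl((\ell'-\ell)^2+|\zeta'-\zeta|^2\bigr).
\end{equation*}
Choose $\varsigma\in\mathbb C$ with $|\varsigma|=1$ and
$\varsigma\zeta^m=|\zeta|^m$. Then
\begin{equation*}
 |\zeta'|^m\Pi(\xi')-\operatorname{Re}\bigl(\varsigma\zeta'^m\mathsf L(\xi')\bigr)
 \ge c|\zeta'|^m\bigl((\ell'-\ell)^2+|\zeta'-\zeta|^2\bigr),
\end{equation*}
and the left side vanishes at $\xi'=\xi$. Sum over $\nu$. By
\eqref{eq:span}, homogeneity and compactness, the right sides add up to
at least $c|z'|^m|\xi'-\xi|^2$. The subtracted terms form a combination
of the functions $\phi$ with bounded coefficients. It equals
$-R:D_z^2\Phi$ with $|R|\le\theta_0/8$ once $K'$ is large.
\end{proof}

\subsection{Two profiles}
The following functions serve to flatten the block that becomes active next.

\begin{lemma}\label{lem:profiles}
\textup{(a)} There is a smooth $\psi_0:\R^q\to[0,1]$, equal to $1$ for
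$|z|\le1$ and to $2|z|^{2-s}$ for $|z|\ge2$, such that
$A:D^2\psi_0\le0$ for all $A\in\cA$.

\textup{(b)} There is $L=L(k)\ge5R_0$ such that, for every
$\epsilon_2>0$, some $\fb\in C_c^\infty(\R^q)$ satisfies
\begin{equation*}
 \fb(z)=\tfrac12H[z]\ \text{ for }|z|\le2R_0,\qquad
 -\epsilon_2I\preceq D^2\fb\preceq H,\qquad
 D^2\fb(z)\preceq\tfrac12H\ \text{ for }|z|\ge L.
\end{equation*}
\end{lemma}

\begin{proof}
For $A\in\cA$ we have
$A:D^2|z|^{2-s}=(s-2)|z|^{-s}(sA[z/|z|]-\tr A)\le0$. Compose $|z|^{2-s}$
with a smooth, concave, nondecreasing function equal to $2t$ on
$[0,\frac14]$ and to $1$ on $[1,\infty)$. This proves (a).

For (b), put $t_0=2R_0|H|^{1/2}$. Let $\mathfrak h$ be smooth with
$\mathfrak h(t)=t^2/2$ for $t\le t_0$, $0\le\mathfrak h''\le1$, and
$\mathfrak h''=0$ for $t\ge t_0+1$. The Hessian of
$\mathfrak h(|H^{1/2}z|)$ lies between $0$ and $H$. It is at most $H/4$
where $|H^{1/2}z|\ge4(t_0+1)$, which determines $L$. The function has
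bounded gradient. Multiplying it by $\chi(|z|/R)$ therefore multiplies
its Hessian by $\chi(|z|/R)$ and adds an error $O(1/R)$. Take $R$ large.
\end{proof}

\section{The self-similar solution}\label{sec:construction}
Fix an even $m\ge6$. We then choose, in this order, a small $\sigma>0$,
a small $r\in(0,\sigma)$ and a large $n$. In this section $c,C$ depend
only on $k$ and $m$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to
$n\to\infty$ with $\sigma,r$ fixed. Constants $c_*,C_*$ may depend on
all parameters.

\subsection{One refinement step}
Set
\begin{equation*}
 \kappa=r^7n^{-2},\qquad \varrho=n^{-5/m},\qquad
 \iota(x,w)=(x_k;x_1,\dots,x_{k-1},w,0).
\end{equation*}
Thus $\iota$ maps into the domain of $S$, with $x_k$ in the role of $z$.
Define the cell and its hole by
\begin{equation*}
 \cB=\{\xi:|x|\le2R_0,\ |w|\le\varrho\},\qquad
 \Omega=\{\xi\in\cB:\rho(\iota\xi)\le0\}.
\end{equation*}
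Then $|x|<R_0$ on $\Omega$, and
\begin{equation}\label{eq:core}
 \rho(\iota\xi)\le-2\quad\text{for }|x|\le4,\ |w|\le1.
\end{equation}

Take $\fb$ from Lemma~\ref{lem:profiles} with $\epsilon_2=r^{m+7k}$.
Choose $L'>4L$, independent of $n$, such that $\fb$ is supported in
$\{|z|<L'/2\}$. Let $\omega=(\omega_2,\dots,\omega_k)$ range over the
points of $(L'/n)\mathbb Z^{d-q}$ with $|\omega|\le\varrho/2$. Define
\begin{equation*}
 \Psi_\omega(z,y,w)=\bigl(x^\omega,\ \omega+w/n\bigr),\qquad
 x^\omega=\bigl(n(y-\omega),\,z/r\bigr).
\end{equation*}
This map rescales the blocks and shifts them cyclically. The
\emph{subcells} $\cB_\omega=\{\xi\in\cB:|x^\omega|\le2R_0\}$ are
disjoint, they lie in $\{|x|<2\}$, and $\Psi_\omega\cB_\omega\subset\cB$.
The new label $\omega+w/n$ determines both $\omega$ and $w$.

The functions $\chi_\omega(y)=\prod_{j\ge2}\chi(n|x_j-\omega_j|/L)$ have
disjoint supports in $\{|y|\le\varrho\}$. With
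$\bar\chi=\sum_\omega\chi_\omega$, put
\begin{equation*}
 \Theta(y,w)=\Bigl(\sum_\omega\chi_\omega\cdot\bigl(n(y-\omega),\omega+w/n\bigr),\
 (1-\bar\chi)\cdot(20/r,y,w)\Bigr),\qquad \eta(\xi)=(z/r,\Theta).
\end{equation*}
By considering separately $\bar\chi\ge\frac12$ and $\bar\chi<\frac12$, we find
\begin{equation}\label{eq:eta}
 \eta=\iota\circ\Psi_\omega\ \text{ where }\chi_\omega=1,\qquad
 |\Theta|\ge\min\{L/2,10/r\}\ge R_0\ \text{ where }\bar\chi<1.
\end{equation}
Where $\bar\chi<1$, the point $(y,w)$ is a quotient of components of
$\Theta$. Where $\chi_\omega=1$, we have $D\chi_\omega=0$, and the first
two components of $\Theta$ determine $\omega,w,y$ and have injective
derivative. Hence $\xi\mapsto\eta(\xi)$ is an injective immersion. It is
therefore bi-Lipschitz on the compact convex set $\cB$.

\emph{The background.}
Let $\Lambda(x_1,x_k)$ be the sum of those terms
$\frac\tau2\eta_lQ_l[x_k]$ of $S\circ\iota$ in which $\eta_l$ is a
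coordinate of $x_1$. It is linear in its first argument and quadratic in
its second. The function $\Phi_\omega=\Phi-\Phi_2(z,y-\omega)$ is affine
in $y$. Set
\begin{gather*}
 J=\sigma\kappa^{-1}\sum_\omega\chi(n|w-\omega|)\,\Phi_\omega\circ\Psi_\omega^{-1},\\
 U=S\circ\iota+\tfrac12\sum_{j=2}^{k-1}r^{7(j-k)}H[x_j]
    +r^{-6}\Lambda(x_k,x_{k-1})+J.
\end{gather*}
This is what a cell inherits from earlier steps. Decompose it as
\begin{equation*}
 U=\Sigma\circ\iota+U_0+U_1,\qquad
 U_0=\tfrac12\sum_{j=2}^{k}r^{7(j-k)}H[x_j]+\Lambda(x_1,x_k).
\end{equation*}
The function $J$ is affine in $(x_1,\dots,x_{k-1})$. Since $k\ge4$, the
smooth function $U_1$ is affine in $(x_1,x_2)$. The difference $U_1-J$
is independent of $z$ and $n$, and it vanishes to third order at
$(y,w)=0$. By Lemma~\ref{lem:Phi}(a), $D_y^2J$ and its $w$-derivatives
up to order two are $O(n^4|x_k|^m)$. As $n^4\varrho^m=1/n$, we get
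\begin{equation}\label{eq:U1}
 |D_y^2U_1|=o(1),\qquad |D_wD_y^2U_1|+|D_w^2D_y^2U_1|=O(1)
 \qquad\text{on }\cB\cap\{|y|\le\varrho\}.
\end{equation}
The same bounds hold for $D_zU_1$, because $U_1$ is affine in $z$.
Let $U_\omega$ be $U_1$ minus its first-order Taylor polynomial in $y$ at $\omega$.

\emph{The perturbation.}
Put $\chi_1(z)=\chi(2|z|)$ and $\psi(z)=\chi_1(z)\psi_0(z/(20R_0r))$, and define
\begin{align*}
 P&=\chi(|x|/R_0)\bigl[\sigma\Phi+\kappa\chi_1\,S\circ\eta\bigr]-P_1-P_2-P_3,\\
 P_1&=\sigma\sum_\omega\chi\bigl(|x^\omega|/(2R_0)\bigr)\Phi_2(z,y-\omega),
 \qquad P_2=\chi_1\sum_\omega\chi_\omega U_\omega,\\
 P_3&=r^{14-7k}n^{-2}\,\psi(z)\,\chi\bigl(2|(x_3,\dots,x_k)|\bigr)
        \sum_{\omega_2}\fb\bigl(n(x_2-\omega_2)\bigr).
\end{align*}
The last sum is over the distinct values of $\omega_2$. The function $P$
is $C^{2,1}$ and vanishes for $|x|\ge2R_0$. The terms $P_1,P_2,P_3$ are
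supported in $\{|x|<2\}$. We collect the errors caused by cutting off in
$z$ in the matrix field
\begin{equation*}
 Y=\kappa\bigl[D_z^2(\chi_1\,S\circ\eta)-\chi_1D_z^2(S\circ\eta)\bigr]-D_z^2(P_2+P_3).
\end{equation*}

\begin{lemma}\label{lem:step}
The following statements hold on $\cB$.
\begin{enumerate}
\item[\rm(a)] On $\cB_\omega$, the function $U+P-\kappa\,U\circ\Psi_\omega$
is affine in each block separately.
\item[\rm(b)] For $|x|\ge2$, $P$ coincides with a smooth function
$P^\circ$ whose $C^4$ norm on $\{|w|\le2\}$ is at most $C\sigma$.
\item[\rm(c)] $|D^2_{x_j}P|\le C\sigma$ for $j\ge3$, and
$|D^2_{x_2}(P+P_3)|\le C\sigma$.
\item[\rm(d)] $Y$ is $C^{1,1}$, it vanishes for $|z|\le20R_0r$, and
$|Y|+|D_\xi Y|=O(1/n)$. For all $A\in\cA$,
\begin{equation*}
 D_\xi^2(A:Y)\succeq-Cr|z|^mI\quad\text{almost everywhere.}
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
On $\cB_\omega$ we have $\Sigma\circ\iota=0$, and all the relevant
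cutoffs equal one. Modulo functions affine in each block,
\begin{equation*}
 U+P\equiv\kappa\,S\circ\iota\circ\Psi_\omega
 +\tfrac12\sum_{j=3}^kr^{7(j-k)}H[x_j-\omega_j]
 +\Lambda(z,x_k-\omega_k)+\sigma\Phi_\omega.
\end{equation*}
These are the four terms of $\kappa\,U\circ\Psi_\omega$, which proves (a).

For (b), let $P^\circ$ be the first term of $P$ with
$\Theta=(0,0,20/r,y,w)$. On the support of $\chi_1$ all the $\rho_i$ are
then positive. Hence $P^\circ$ is smooth, and the part containing $S$ is
$O(n^{-2})$ in $C^4$.

The map $\Theta$ and its derivatives in $(ny,w)$ up to order three are
bounded by $C/r$. The derivatives of $\jb\cdot$ of positive order are
bounded. Thus, for $|z|\le1$, the function $S\circ\eta$ and its
derivatives in $(z,ny,w)$ up to order three are bounded almost
everywhere by $Cr^{-6}$. Since $\kappa n^2r^{-6}=r$, this term
contributes at most $Cr$ in (c). Its contribution to $Y$ involves at
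most one derivative of $S\circ\eta$ and is supported in
$\{|z|\ge\frac12\}$. It is therefore $O(1/n)$ in $C^1$, with second
derivatives at most $Cr$.

The passive second derivatives of $P_1$ are at most $C\sigma r^{m+2}$.
On the support of $\chi_\omega$ we have $|y-\omega|\le C/n$. By
\eqref{eq:U1} and Taylor's formula, $P_2$ and $D_z^2P_2$ are $O(1/n)$ in
$C^1$ and $o(1)$ in $C^2$. Moreover $D_z^2P_2=0$ for $|z|\le\frac12$,
because $U_\omega$ is affine in $z$. A derivative of $P_3$ is $O(1/n)$
unless it is of order at least two in $x_2$. This proves (c).

It remains to bound from below the $x_2$-Hessian of $-A:D_z^2P_3$, which is
\begin{equation*}
 r^{14-7k}\,(-A:D^2\psi)(z)\,\chi\bigl(2|(x_3,\dots,x_k)|\bigr)
 \sum_{\omega_2}D^2\fb\bigl(n(x_2-\omega_2)\bigr).
\end{equation*}
It vanishes for $|z|\le20R_0r$. For $20R_0r\le|z|\le\frac12$ we have
$0\le-A:D^2\psi\le Cr^{-2}$, so it is at least
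$-Cr^{12-7k}\epsilon_2I\succeq-Cr|z|^mI$. For $|z|\ge\frac12$ its norm is
at most $Cr^{14-7k}r^{s-2}\le Cr$. This proves (d).
\end{proof}

\subsection{Supporting matrices in the active block}
Let $\cG$ be the compact set of $\xi\in\Omega$ such that
$\rho(\iota\Psi_\omega\xi)\ge0$ for all $\omega$, and such that
$|w-\omega|\le\varrho/n$ for some $\omega$. It is the hole with the
holes of the subcells removed, restricted to the labels that can occur.
Put
\begin{equation*}
 \widetilde u=U_0+U_1+P+\kappa\sum_\omega P\circ\Psi_\omega.
\end{equation*}

\begin{proposition}\label{prop:support}
For every $\xi\in\cG$ there is $A_\xi\in\cA$ such that
\begin{equation}\label{eq:support}
 A_\xi:D_z^2\widetilde u(\xi')\ge c_*|\xi'-\xi|^2
 \quad\text{for }\xi'\in\cB,\ |x'|\le R_0,
\end{equation}
with equality at $\xi'=\xi$. The functions $R:D_z^2\widetilde u$,
$R\in\cQ$, are $C^{1,1}$ near $\cG$ and realize all jets at each point of $\cG$.
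\end{proposition}

\begin{proof}
\emph{Decomposition of the Hessian.}
Write a point in the domain of $S$ as
$\eta=(x_k;x_1,\dots,x_{k-1},w,\vartheta)$ and define
\begin{equation*}
\begin{aligned}
 G(\eta)=\chi(|w|)\chi(|\vartheta|)\Bigl[&\bigl(1-\chi(|x|/2)\bigr)P^\circ(x,w)\\
 &-\sigma r^{m-5}\chi\bigl(|x|/(2R_0)\bigr)\Phi_2(x_k;x_1,\dots,x_{k-1})\Bigr].
\end{aligned}
\end{equation*}
It is supported in $\{|\eta|\le R_1\}$, and
$\|G\|_{C^4}\le C\sigma\le\epsilon_1$. We claim that $G\circ\eta=0$
wherever $\bar\chi<1$. Indeed, $|\vartheta|<2$ forces some
$\chi_\omega>0.9$. If also $\chi_\omega<1$, then
$|\chi_\omega n(y-\omega)|\ge0.9L>4R_0$, and the bracket vanishes.
Together with \eqref{eq:eta}, this gives
\begin{equation*}
 \kappa\sum_\omega P\circ\Psi_\omega-P_1
 =\kappa\,G\circ\eta+\kappa\sum_\omega\bigl[\chi(|x|/2)P\bigr]\circ\Psi_\omega.
\end{equation*}
Both terms on the right are supported in $\{|z|\le4R_0r\}$. Since
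$U_0+U_1$ is affine in $z$, for $|x|\le R_0$ we obtain
\begin{equation}\label{eq:decomp}
 D_z^2\widetilde u=\sigma D_z^2\Phi
 +\kappa r^{-2}\chi_1\bigl[\bigl(D_z^2(S+G)\bigr)\circ\eta+G'\bigr]+Y,
\end{equation}
where $G'=\sum_\omega\bigl(D^2_{x_k}[\chi(|x|/2)P]\bigr)\circ\Psi_\omega$.
By Lemma~\ref{lem:step}(b) and (c), $|G'|\le C\sigma$. By
\eqref{eq:core}, $\rho\circ\eta\le-2$ and $|\eta|\le R_1$ on the support
of $G'$. By \eqref{eq:eta}, $\rho\circ\eta\ge0$ on $\cG$. Hence $G'=0$
near $\cG$, and the asserted $C^{1,1}$ regularity follows from
\eqref{eq:Stags} and \eqref{eq:decomp}.

\emph{The main terms.}
Fix $\xi\in\cG$, and write $\eta=\eta(\xi)$ and $\eta'=\eta(\xi')$.
Choose $\theta$ by Lemma~\ref{lem:S}, then $R$ by
Lemma~\ref{lem:Phi}(c), and then $R'$ by Lemma~\ref{lem:S}. Set
$A^0=A_\theta+R+R'$. The function $\rho$ is $2$-Lipschitz. On the support
of $G'$ we thus have $|\eta'-\eta|\ge1$, and $\bd(\eta,\eta')\ge c$ by
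\eqref{eq:bregman}. For small $\sigma$ it follows that
\begin{equation}\label{eq:main-terms}
 A^0:(D_z^2\widetilde u-Y)(\xi')\ge c\sigma|z'|^m|\xi'-\xi|^2
   +\tfrac14\kappa r^{-2}\chi_1(z')\,\bd(\eta,\eta'),
\end{equation}
with equality at $\xi'=\xi$. We now absorb $Y$, at the price of half of
the right side.

\emph{The case $|z|\le10R_0r$.}
Take $A_\xi=A^0$. The field $Y$ vanishes near $\xi$. On its support,
$|z'|$ and $|\xi'-\xi|$ are at least $10R_0r$, whereas $|Y|=O(1/n)$.
The first term in \eqref{eq:main-terms} therefore absorbs it. The
matrices in $\cQ_S$ realize all jets at $\xi$, by Lemma~\ref{lem:S} and
because $\eta(\cdot)$ is an immersion.

\emph{The case $|z|>10R_0r$.}
Near $\xi$, every $R''\in\cQ_\Phi$ satisfies
$R'':D_z^2\widetilde u=R'':(\sigma D_z^2\Phi+Y)$. By
Lemmas~\ref{lem:Phi}(b) and \ref{lem:step}(d), these functions realize
all jets at $\xi$, with a right inverse bounded independently of $n$ and
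$\xi$. Hence there is $R''\in\cQ_\Phi$ with $|R''|=O(1/n)$ such that
\begin{equation*}
 \mathsf e=\sigma R'':D_z^2\Phi+(A^0+R''):Y
\end{equation*}
vanishes to first order at $\xi$. The matrix $A_\xi=A^0+R''$ belongs to $\cA$, and
\begin{equation*}
 A_\xi:D_z^2\widetilde u=A^0:(D_z^2\widetilde u-Y)+\mathsf e
  +\kappa r^{-2}R'':\bigl[(D_z^2G)\circ\eta+G'\bigr].
\end{equation*}
If $|\xi'-\xi|\le|z|/2$, then $|z'|\ge5R_0r$, and the active component
has norm at most $3|z'|$ on the segment from $\xi$ to $\xi'$.
Lemma~\ref{lem:step}(d) gives
$\mathsf e(\xi')\ge-Cr|z'|^m|\xi'-\xi|^2$. If $|\xi'-\xi|>|z|/2$, then
$|\xi'-\xi|\ge5R_0r$, and we use $|\mathsf e(\xi')|\le O(1/n)|z'|^m$. In
both situations the first term in \eqref{eq:main-terms} absorbs
$\mathsf e$, provided $r$ is small compared with $\sigma$. The last term
is $\kappa r^{-2}O(1/n)$. On its support $|z'|\le4R_0r$ and
$|\eta'|\le R_1$, so $|\eta'-\eta|\ge1$ and $\bd(\eta,\eta')\ge c$. The
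second term in \eqref{eq:main-terms} absorbs it.

Finally, the right side of \eqref{eq:main-terms} is at least
$c_*|\xi'-\xi|^2$. For $|z'|\ge\frac12$ use its first term. For
$|z'|\le\frac12$ use its second term, \eqref{eq:bregman} and the
bi-Lipschitz property of $\eta(\cdot)$.
\end{proof}

\subsection{The Bellman operator}
We iterate the refinement step. On $\cB$ define
\begin{equation}\label{eq:series}
 \mathsf u=U+\sum_{i\ge0}\kappa^i\sum_{\omega^1,\dots,\omega^i}
      P\circ\Psi_{\omega^i}\circ\dots\circ\Psi_{\omega^1}.
\end{equation}
A composition of $k$ maps $\Psi_\omega$ acts on $x$ as a homothety of
ratio $1/\lambda$, where $\lambda=rn^{1-k}$. Define $\alpha$ by
\begin{equation}\label{eq:alpha}
 \lambda^\alpha=\kappa^k\lambda^{-2}=r^{7k-2}n^{-2},
 \qquad\text{so that}\qquad \alpha=\frac2{k-1}+o(1).
\end{equation}
The terms of generation $i$ in \eqref{eq:series} have disjoint supports.
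Their $x$-Hessians are bounded by $C_*\lambda^{\alpha i/k}$ and have
Lipschitz constants at most $C_*\lambda^{(\alpha-1)i/k}$ in $x$. Hence
$\mathsf u(\cdot,w)$ is bounded in $C^{2,\alpha}$, uniformly in $w$.

Let $M=(M_1,\dots,M_k)$ with $M_j=D^2_{x_j}\mathsf u$, viewed as a block
diagonal matrix. By Lemma~\ref{lem:step}(a),
\begin{equation}\label{eq:selfsimilar}
 M=\cT(M\circ\Psi_\omega)\ \text{ on }\cB_\omega,\qquad
 \cT(M_1,\dots,M_k)=(\kappa r^{-2}M_k,\,r^7M_1,\dots,r^7M_{k-1}).
\end{equation}
Note that $\cT^k=\lambda^\alpha\mathrm{Id}$. Let $\cB'$ be $\cB$ without
the subcells of the second generation. Then $\cG\subset\cB'$ by
\eqref{eq:core}, and $\mathsf u=\Sigma\circ\iota+\widetilde u$ on $\cB'$.
The next lemma keeps the different generations from interfering.

\begin{lemma}\label{lem:passive}
We have $M_j(\xi)\succeq c_*I$ in each of the following cases:
\begin{enumerate}
\item[\rm(a)] $j=1$, $\xi\in\cB$ and $|x|\ge R_0$;
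\item[\rm(b)] $j=2$, $\xi\in\cG$ and $|x^\omega|\ge2R_0$ for all $\omega$;
\item[\rm(c)] $3\le j\le k-1$ and $\xi\in\cG$;
\item[\rm(d)] $j=k$ and $\xi\in\cG\cap\cB_\omega$ for some $\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
The choice of $R_0$ gives
\begin{equation}\label{eq:collar}
 D^2_{x_1}(\Sigma\circ\iota)\succeq cI\quad\text{for }R_0\le|x|\le4R_0,\ |w|\le1.
\end{equation}
In case (a), the only other contribution to $M_1$ is that of $P^\circ$,
which is at most $C\sigma$.

On $\cG$ we have $D^2_x(\Sigma\circ\iota)=0$. By
Lemma~\ref{lem:step}(b) and (c), the terms $P$ and
$\kappa P\circ\Psi_\omega$ contribute at most $C\sigma$ to $M_j$ for
$j\ge3$. In case (c), $D^2_{x_j}U\succeq r^{7(j-k)}(H-CrI)$. In case
(d), $|z|\le2R_0r$ and $|y|\le\varrho$, so \eqref{eq:U1} gives
$D^2_{x_k}U\succeq H-CrI$. This settles both cases.

In case (b) the terms $\kappa P\circ\Psi_\omega$ do not contribute. By
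compactness it suffices to show that $M_2$ is positive definite. By
Lemma~\ref{lem:profiles}, $D^2_{x_2}(U-P_3)\succeq0$. This matrix is at
least $H/2$ unless
\begin{equation}\label{eq:slab}
 |z|\le\tfrac12\quad\text{and}\quad n|x_2-\omega_2|\le L\ \text{ for some }\omega_2.
\end{equation}
Outside \eqref{eq:slab} we conclude by Lemma~\ref{lem:step}(c). On
\eqref{eq:slab} no $\chi_\omega$ depends on $x_2$, so $\Theta$ and $P_2$
are affine in $x_2$. Also $\Phi$ is convex in $x_2$. Therefore
\begin{equation*}
 M_2\succeq\kappa\,(D_{x_2}\Theta)^\top D_\Theta^2\Sigma(\eta)\,D_{x_2}\Theta-D^2_{x_2}P_1.
\end{equation*}
By \eqref{eq:eta}, $|\eta|\ge R_0$. Since $D_{x_2}\Theta$ is injective,
the first term is positive definite. On the support of $P_1$ it is at
least $cr^7I$ by \eqref{eq:collar}, whereas
$|D^2_{x_2}P_1|\le C\sigma r^{m+2}$.
\end{proof}

\begin{proposition}\label{prop:operator}
There is a Bellman operator $F$ such that $u=\mathsf u(\cdot,0)$ solves
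$F(D^2u)=0$ on $\overline B_4$.
\end{proposition}

\begin{proof}
\emph{Uniform ellipticity.}
Near $\cG$, the function $\widetilde u$ is smooth except for the term
$\kappa\chi_1\Sigma\circ\eta$. Thus $\Delta_x\widetilde u$ is a
$C^{1,1}$ function plus the terms
$\max\{0,\kappa\chi_1|D_x(\rho_i\circ\eta)|^2\rho_i\circ\eta\}$. It is
therefore semiconvex near $\cG$, and it is bounded on $\cB$. We cancel
its value and one subgradient at $\xi\in\cG$ by means of
Proposition~\ref{prop:support}. As $\cG$ is compact, this gives
$R_\xi\in\cQ$ with $|R_\xi|\le C_*$ and
\begin{equation}\label{eq:laplace}
 (\Delta_x\widetilde u+R_\xi:D_z^2\widetilde u)(\xi')\ge-C_*|\xi'-\xi|^2
 \quad\text{on }\cB,
\end{equation}
with equality at $\xi'=\xi$. For a small $\epsilon_*>0$ independent of $\xi$, set
\begin{equation*}
 \widehat A_\xi=\operatorname{diag}(A_\xi+\epsilon_*R_\xi,0,\dots,0)+\epsilon_*I_d
 \succeq\epsilon_*I_d.
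\end{equation*}
We take $\epsilon_*$ so small that
\begin{equation}\label{eq:first-block}
 \widehat A_\xi:\overline M\ge0\quad\text{whenever }
 |\overline M|\le C_*\text{ and }\overline M_1\succeq c_*I.
\end{equation}
The constants here are those needed in the finitely many applications
of Lemma~\ref{lem:passive} below.

\emph{Comparison within one generation.}
For small $\epsilon_*$,
\begin{equation}\label{eq:one-generation}
 \widehat A_\xi:M(\xi')\ge0\ \text{ for }\xi'\in\cB',\qquad
 \widehat A_\xi:M(\xi)=0.
\end{equation}
For $|x'|\le R_0$ this follows from \eqref{eq:support} and
\eqref{eq:laplace}, because $\Sigma\circ\iota$ is convex and its Hessian
vanishes on $\Omega$. For $|x'|\ge R_0$ it follows from
Lemma~\ref{lem:passive}(a) and \eqref{eq:first-block}.

\emph{Comparison between generations.}
We claim that
\begin{equation}\label{eq:all-generations}
 \widehat A_\xi:\cT^iM(\xi')\ge0\quad\text{for all }\xi,\xi'\in\cG,\ i\in\mathbb Z.
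\end{equation}
Since $\cT^k$ is a positive scalar, we may assume $-1\le i\le k-2$. The
case $i=0$ is contained in \eqref{eq:one-generation}. The first block of
$\cT^iM$ is a positive multiple of $M_j$ with $j\equiv1-i$ modulo $k$.
For $2\le i\le k-2$, Lemma~\ref{lem:passive}(c) and
\eqref{eq:first-block} apply.

Let $i=-1$. If $\xi'$ lies in no subcell, use
Lemma~\ref{lem:passive}(b). If $\xi'\in\cB_\omega$, then
$\cT^{-1}M(\xi')=M(\Psi_\omega\xi')$. Here $\Psi_\omega\xi'\in\cB'$ by
\eqref{eq:core} and the definition of $\cG$, so
\eqref{eq:one-generation} applies.

Let $i=1$. If $\xi'$ lies in a subcell, use Lemma~\ref{lem:passive}(d).
Otherwise the condition on the label in the definition of $\cG$ gives
$\xi'=\Psi_\omega\xi''$ with $\xi''\in\cB_\omega\cap\cB'$. Then
$\cT M(\xi')=M(\xi'')$, and \eqref{eq:one-generation} applies again.

\emph{The control set.}
Let $\mathbb A$ be the closure of
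$\{(\cT^*)^{-i}\widehat A_\xi:\xi\in\cG,\ 0\le i<k\}$. It is a compact
set of positive definite block diagonal matrices, and it defines $F$.
Let $|x|\le4$. The point $(x,0)$ lies in $\Omega$ and satisfies the
condition on the label. Any such point either lies in $\cG$ or is mapped
by some $\Psi_\omega$ to another such point. If this process ends after
$i$ steps at $\xi'\in\cG$, then $M(x,0)=\cT^iM(\xi')$. In that case
$F(D^2u(x))=0$ by \eqref{eq:one-generation} and
\eqref{eq:all-generations}. If it never ends, then
$|M(x,0)|\le C_*\lambda^{\alpha j}$ for every $j$. Hence $M(x,0)=0$, and
again $F(D^2u(x))=0$.
\end{proof}

\subsection{Oscillation of the Hessian}
The number $\mathsf n$ of centers $\omega$ is comparable to
$(n\varrho)^{d-q}$, with constants independent of $n$. Define $\delta$ by
$\mathsf n^k\lambda^d=\lambda^\delta$. Since $k(d-q)=(k-1)d$,
\begin{equation}\label{eq:delta}
 \delta=5d/m+o(1).
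\end{equation}

\begin{lemma}\label{lem:balls}
There is $r_*\in(0,\frac14]$ such that, for each $j\ge1$, the ball $B_2$
contains a family $\mathscr F_j$ of $\mathsf n^{kj}$ disjoint balls of
radius $r_*\lambda^j$, one in each subcell of generation $kj$. Their
total volume is $c_*\lambda^{j\delta}$. For $B\in\mathscr F_j$ and $x,x'\in B$,
\begin{gather}
 |D^2u(x)-D^2u(x')|\ge c_*\lambda^{j(\alpha-1)}|x-x'|,\label{eq:osc}\\
 \inf_{\deg\pi\le2}\int_B|u-\pi|^2\,dx\ge c_*\lambda^{j(4+2\alpha)}|B|.\label{eq:quadratic}
\end{gather}
\end{lemma}

\begin{proof}
Let $B^*$ be a ball of radius $r_*\le\frac14$ about a point $(z^*,0)$
with $|z^*|=\frac52$. On $B^*$ we have $M_1=\sigma D_z^2\Phi$. By
Lemma~\ref{lem:Phi}(b), its derivative in $x$ is injective. For small
$r_*$, therefore, $|M_1(x,w)-M_1(x',w)|\ge c_*|x-x'|$ on $B^*$,
uniformly for $|w|\le\varrho$. Let $\mathscr F_j$ consist of the
preimages of $B^*$ under the compositions of $kj$ maps $\Psi_\omega$. By
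\eqref{eq:selfsimilar}, on each of them
\begin{equation}\label{eq:scaled}
 D^2_{x_1}u(x)=\lambda^{j\alpha}M_1\bigl(\lambda^{-j}(x-x_B),w_B\bigr)
\end{equation}
for some $x_B$ and $w_B$. This proves \eqref{eq:osc}.

Fix a smooth probability density $\phi$ supported in $B^*$ and put
$\Xi_w=\phi\cdot(M_1(\cdot,w)-\int\phi M_1(\cdot,w))$. These matrix
fields have mean zero and are bounded in $C^2$, and
$\int\Xi_w:M_1(\cdot,w)\ge c_*$. Test \eqref{eq:scaled} against the
rescaled field $\Xi_{w_B}$. We may replace $u$ by $u-\pi$ in doing so.
Two integrations by parts and the Cauchy--Schwarz inequality give
\eqref{eq:quadratic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $m>5d/\epsilon$. By \eqref{eq:alpha} and \eqref{eq:delta}, $\alpha$
and $\delta$ are in the stated ranges for large $n$.
Proposition~\ref{prop:operator} provides $F$ and $u$.

For (a), choose $j$ with $r_*\lambda^{j+1}<2|v|\le r_*\lambda^j$. Apply
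\eqref{eq:osc} with $x'=x+v$, and integrate over the concentric halves
of the balls in $\mathscr F_j$.

For (b), let $\cS$ be the set of points that lie in a subcell of every
generation. Outside $\cS$ the series \eqref{eq:series} is locally finite
and has $C^{2,1}$ terms. The set $\cS$ is the attractor of $\mathsf n^k$
homotheties of ratio $\lambda$ with disjoint images, so its dimension is
$d-\delta$ \cite{Hutchinson}. Each neighborhood of a point of $\cS$
contains a ball of $\mathscr F_j$ for all large $j$. Then \eqref{eq:osc}
excludes any H\"older exponent larger than $\alpha$.

For (c), \eqref{eq:osc} shows that the integral of $|D^3u|^p$ over the
balls in $\mathscr F_j$ is at least a constant times
$\lambda^{j(\delta-p(1-\alpha))}$. This tends to infinity with $j$.
\end{proof}

\section{Consequences for Hessian approximation}\label{sec:rates}
In this section constants may depend on the problem and on the sampling
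diffusion, but not on $h$ or on the approximations.

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Take $F$ and $u$ from Theorem~\ref{thm:main} with
$\alpha+\delta/2<\min\{\beta,1\}$. Extend $\bar u=\chi(|x|/2)u$ by zero and set
\begin{equation*}
 u^\star(t,x)=(T-t)\bar u(x),\qquad f(t,x)=\bar u(x)-(T-t)F(D^2\bar u(x)).
\end{equation*}
The function $F(D^2\bar u)$ vanishes on $B_2$ and is locally Lipschitz
outside $\cS$. Hence $f$ is Lipschitz with compact support. By
homogeneity, $\mathscr H(t,x,D^2u^\star)=\bar u$, so $u^\star$ solves
\eqref{eq:parabolic}.

The transition density of a regular sampling diffusion over a time
$t\le T$ is at least $ct^{-d/2}\exp(-C|x'-x|^2/t)$ \cite{Aronson}. In
particular $X_t$ has density at least $c$ on $B_2$ for $t\ge T/4$.
Part (a) follows from Theorem~\ref{thm:main}(c) with $p=2$.

Choose $j$ with $\lambda^j\le\sqrt h<\lambda^{j-1}$. Consider the time
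cells $[t_i,t_{i+1}]\subset[T/4,T/2]$; there are at least $c/h$ of them.
Let $B\in\mathscr F_j$, so that $|B|$ is comparable to $h^{d/2}$. Then
$\mathbb P(X_i\in B)\ge c|B|$. On this event, for
$t\in[t_i+h/2,t_{i+1}]$, the conditional density of $X_t$ given
$\mathcal F_{t_i}$ is at least $c/|B|$ on $B$. By \eqref{eq:osc},
\begin{equation*}
 \E|D^2u^\star(t,X_t)-\Gamma_i|^2
 \ge c\sum_{B\in\mathscr F_j}\inf_\Gamma\int_B|D^2u-\Gamma|^2dx
 \ge c\lambda^{j(2\alpha+\delta)}\ge ch^\beta.
\end{equation*}
Integration in time proves (b).

For (c), put $e=V_{i+1}-u^\star(t_{i+1},\cdot)$ and
$\mathcal Y=V_{i+1}+\varpi h\mathscr H(t_{i+1},\cdot,D^2V_{i+1})$.
Given $X_i$, the residual $Z_i$ is $\mathcal Y(X_{i+1})$ minus a
polynomial of degree at most two in $X_{i+1}$. The same density bounds give
\begin{equation*}
 \E|Z_i|^2+h^2\E|D^2e(X_{i+1})|^2
 \ge c\sum_{B\in\mathscr F_j}\Bigl[\inf_{\deg\pi\le2}\int_B|\mathcal Y-\pi|^2dx
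       +h^2\int_B|D^2e|^2dx\Bigr].
\end{equation*}
On $B_2$ we have
$|\mathcal Y-(T-t_{i+1}+\varpi h)u-e|\le Ch|D^2e|$. By the Poincar\'e
inequality, $e$ differs from an affine function by at most
$Ch\|D^2e\|_{L^2(B)}$ in $L^2(B)$. The bracket is therefore at least a
constant times the left side of \eqref{eq:quadratic}, and the sum is at
least $ch^{2+\beta}$. Divide by $h$ and sum over the time cells.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:optimal}]
For $|v|<1$ and $x\in\overline B_3$ we have $A^*(x):D^2u(x\pm v)\ge0$ and
$A^*(x):D^2u(x)=0$. By It\^o's formula,
$u(X_t+v)+u(X_t-v)-2u(X_t)$ is a submartingale. Let $e$ be a unit vector
and $K=\sup|D^2u|$. Dividing by $|v|^2$ and letting $v\to0$ along $e$
shows that $\mathcal Y_t=D^2u(X_t)[e]+K$ is a submartingale with values
in $[0,2K]$. For $t_i\le t\le t_{i+1}$ it follows that
\begin{equation*}
 \E|\mathcal Y_t-\mathcal Y_{t_i}|^2\le\E\mathcal Y_t^2-\E\mathcal Y_{t_i}^2
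 \le\E\mathcal Y_{t_{i+1}}^2-\E\mathcal Y_{t_i}^2.
\end{equation*}
Integration and summation give at most $4K^2h$. Finally, for any
$\Gamma\in\mathbb S^d$, the mean of $\Gamma[e]^2$ over the unit sphere is
at least $2|\Gamma|^2/(d(d+2))$.
\end{proof}

\section{Conclusions}
Concavity and uniform ellipticity make the Hessian H\"older continuous,
but averaging does not upgrade this to any universal order of
differentiability. The finite-energy hypothesis of \cite{ZL} is
therefore a real restriction on the control problem. Under a regular
sampling diffusion, no positive power of the time step bounds both the
stochastic loss and the Hessian error for all uniformly parabolic
Bellman problems. Proposition~\ref{prop:optimal} suggests that a general
rate requires sampling adapted to the control.

The examples have limitations. Their dimension is large and grows as the
order $\gamma$ in Corollary~\ref{cor:sobolev} decreases. Their
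ellipticity ratio is large, and their control sets are not finite by
construction. We do not know whether, in a fixed dimension, the Hessian
has some fractional order of differentiability in $L^2$ that is
independent of the ellipticity. Theorem~\ref{thm:main} shows that such an
order would be $O(d^{-1/2})$. The corresponding questions for finitely
many controls and for the Pucci operators are also not settled here.

\end{document}
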